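\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,allcolors=black,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\VTD}{\hat V_{\rm TD}}
\newcommand{\VMC}{\hat V_{\rm MC}}
\newcommand{\tot}[1]{\langle #1\rangle}
\newcommand{\Tot}[1]{\Big\langle #1\Big\rangle}

\title{A Short Proof of the Trajectory Pooling Theorem\\ for Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

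\begin{document}
\maketitle

\begin{abstract}
From a batch of trajectories, one can estimate the value of a state by averaging the returns that followed it, or by solving the empirical Bellman equation, as temporal difference learning (TD) does. For finite terminating Markov reward processes, Cheikhi and Russo identified the limiting ratio of the two mean squared errors as an \emph{inverse trajectory pooling coefficient}. We give a short and elementary proof of their theorem. It sums the empirical Bellman equation against two weight functions, and uses no central limit theorem, matrix inverse or perturbation series. Because it works in mean square throughout, it also covers the passage from limit laws to second moments, which the original argument omits. As a by-product, we show that their companion bound for advantage estimation needs a more restrictive notion of trajectory crossing.
\end{abstract}

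\section{Introduction}

Temporal difference learning (TD) and Monte Carlo estimation (MC) are the two basic ways to predict long-term reward from data. MC judges a state by the trajectories that passed through it. TD also draws on trajectories that missed the state but reached its successors.

\citet{cheikhi2023} determined what these additional trajectories are worth. Their main result (Theorem 7.2 in the arXiv version, whose numbering we use) says that the mean squared error (MSE) of TD, divided by that of MC, tends to an explicit coefficient $C(s)\le 1$.

Their proof establishes a central limit theorem for each estimator. The one for TD takes six lemmas, which expand the error in powers of the transition operator, treat the estimated transition probabilities, dispose of a second-order term, and find the joint limit of the Bellman residuals. The limiting variances are then read as limits of rescaled MSEs. That last step requires uniform integrability, which is not proved there. It is not automatic: in a chain with cycles, the TD estimate can be unbounded even when rewards are bounded.

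\paragraph{Our Contributions.} We prove the theorem for the mean squared errors themselves, by an argument that replaces both central limit theorems. The empirical Bellman equation can be summed against any weight function on states, and two choices suffice.
\begin{enumerate}
\item The \emph{coupling coefficients}, which already appear in the statement of the theorem, isolate the error at the target state. Its leading term is a sum of i.i.d.\ scalars whose variance can be read off.
\item The \emph{indicator of a level set of the error} makes the equation telescope. This bounds the TD error on every dataset, and so controls the remainder.
\end{enumerate}
The rest is one elementary moment estimate, which serves MC and TD alike. The proof also gives a rate of convergence and the limiting MSE of advantage estimates. Section~\ref{sec:adv}, which is not needed for the main theorem, uses the latter to correct the crossing time bound of \citet{cheikhi2023}.

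\paragraph{On the assumptions.} The chain may have cycles and need not be discounted. The target state need not be an initial state, and rewards may be unbounded. We ask only for finite reward variances and a nonzero normalizing constant, without which $C(s)$ is undefined.

\section{Related works}

TD originates with \citet{sutton1988}, and its least-squares form, LSTD, with \citet{bradtke1996}. \citet{singh1996} and \citet{grunewalder2011} compared the batch estimator with MC, and found conditions under which the two agree or can be ordered. The closest work is \citet{cheikhi2023}. The theorem and its definitions are theirs, and we keep their use of the orthogonality of Bellman residuals to compute variances.

Other asymptotic analyses of LSTD include the estimating-function approach of \citet{ueno2008} and the central limit theorem of \citet{cheng2024}, under other sampling schemes. Estimating functions offer a quicker route to the limit law of TD than a series expansion. That route inverts a random matrix, however, and an MSE limit then calls for separate control of the inverse. \citet{xie2019} and \citet{yin2020} do bound the MSE of tabular estimators. They recurse backward over a fixed horizon, which is not possible with cycles. Like them, we treat separately the unlikely event that a state is seldom visited. More recently, \citet{pan2026} studied the variance of TD in a phased setting. We know of no earlier complete proof of the MSE limit in the present generality.

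Both of our weight functions have precedents. The first is, up to scale, an occupancy ratio. That such ratios turn Bellman residuals into value errors is the basis of marginalized importance sampling \citep{liu2018,uehara2020}, and their reading as conditional averages of trajectory-dependent weights appears, for example, in \citet{tang2022}. The second adapts a standard device for electrical networks, that of summing Kirchhoff's node law over a level set of the voltage; see \citet{lyons2016} for background. What we add is the observation that these two, applied to the observed trajectories, give the whole theorem.

\section{Problem Formulation}

Let $\cS$ be a set of $m$ states, and let $\emptyset$ be an additional absorbing state, reachable from all of them. A trajectory $\tau=(S_0,R_1,S_1,\dots,R_T,S_T)$ starts from a distribution $d$ on $\cS$, moves by a transition kernel $P$, and stops at the first time $T$ with $S_T=\emptyset$. Since $\cS$ is finite, $T$ has a geometrically decaying tail. Given the states, rewards are independent, and the law of $R_{t+1}$ depends only on $(S_t,S_{t+1})$ and has finite variance. Throughout, $\sum_t$ runs over $0\le t<T$, and sums over states run over $\cS$.

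The value function is $V(x)=\E[\sum_t R_{t+1}\mid S_0=x]$, with $V(\emptyset)=0$. The \emph{Bellman residual} and the \emph{one-step variance} are
\[
\delta_t=R_{t+1}+V(S_{t+1})-V(S_t),\qquad \sigma^2(x)=\mathrm{Var}\left[R_{1}+V(S_{1})\mid S_0=x\right].
\]
Given the trajectory up to $S_t$, the residual $\delta_t$ has mean zero and variance $\sigma^2(S_t)$. With $N(x)=\sum_t\one(S_t=x)$, put
\[
p_x=\PP[x\in\tau],\qquad \nu(x)=\E[N(x)],\qquad G(s,x)=\E[N(x)\mid S_0=s].
\]
As in \citet{cheikhi2023}, every $p_x$ is positive.

The data are $n$ independent trajectories $\tau_1,\dots,\tau_n$. For a function $F$ of one trajectory, we write its total over the data as
\[
\tot{F}=\sum_{i=1}^n F(\tau_i).
\]
In particular, $K_x=\tot{\one(x\in\tau)}$ counts the trajectories that visit $x$.

\section{Algorithms}

Both estimators are set to zero at $\emptyset$ and at states absent from the data. Any other fixed default for absent states would do.

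\paragraph{Direct approach: first visit MC.} The estimate $\VMC(s)$ is the average, over the $K_s$ trajectories that visit $s$, of the total reward collected after the first such visit.

\paragraph{Indirect approach: TD.} The tabular batch estimate $\VTD$ solves the empirical Bellman equation
\begin{equation}\label{eq:bellman}
\Tot{\sum_t \one(S_t=x)\big(R_{t+1}+\VTD(S_{t+1})-\VTD(S_t)\big)}=0,\qquad x\in\cS .
\end{equation}
Observed transitions lead from every visited state to $\emptyset$. The empirical chain therefore terminates, and its value function is the unique solution.

\section{Intuition: two ways to weight the same residuals}

Consider a reduced form of the webpage example of \citet{cheikhi2023}. There are $k$ equally likely initial states, all leading to one common state, and only the final reward is noisy. To evaluate an initial state $s$, MC gives weight one to the roughly $n/k$ final rewards that followed $s$, and weight zero to the others. TD spreads the same total weight evenly, giving about $1/k$ to each of the $n$ final rewards. The squared weights add up to about $n/k$ for MC and $n/k^2$ for TD, so the variances are in the ratio $1/k$.

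The proof shows that this happens in every chain. MC weights a residual by the \emph{indicator} that $s$ has been visited. To first order, TD weights a residual at $x$ by the \emph{fraction} of visits to $x$ for which that indicator equals one. Squaring leaves an indicator unchanged and shrinks a fraction, which accounts for the whole difference between the two methods.

\section{Value estimation and the pooling coefficient}

Let $N(s\to x)$ count the visits to $x$ at or after the first visit to $s$. It is zero if $s\notin\tau$.

\begin{definition}[\citealp{cheikhi2023}]
The \emph{coupling coefficient} and the \emph{inverse trajectory pooling coefficient} are
\[
C(s,x)=\frac{\E[N(s\to x)]}{\E[N(x)]}\in[0,1],\qquad C(s)=\sum_x\mu_s(x)\,C(s,x),
\]
where $\mu_s$ is the probability distribution on $\cS$ proportional to $G(s,x)\sigma^2(x)$.
\end{definition}

The definition presupposes that $\sum_x G(s,x)\sigma^2(x)>0$.\footnote{Rewards on leaving states that are unreachable from $s$ affect neither $C(s)$ nor the errors at $s$. They may be replaced by zero, so for Theorem~\ref{thm:main} their variances need not be finite.}

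\begin{theorem}\label{thm:main}
For every $s\in\cS$ at which $C(s)$ is defined,
\[
\frac{\E\big[(\VTD(s)-V(s))^2\big]}{\E\big[(\VMC(s)-V(s))^2\big]}=C(s)+O(n^{-1/2})\qquad\text{as }n\to\infty .
\]
\end{theorem}

Taking the limit gives Theorem 7.2 of \citet{cheikhi2023}. In the terms of the previous section, $\mu_s(x)$ is the share of MC's variance that comes from residuals at $x$, and TD multiplies that share by $C(s,x)$. The proof is in Appendices~\ref{app:exp}--\ref{app:main}.

\section{Horizon truncation in advantage estimation}\label{sec:adv}

The same expansion applies to the advantage $\mathbb A(s,s')=V(s)-V(s')$ and its estimate $\hat{\mathbb A}_{\rm TD}(s,s')=\VTD(s)-\VTD(s')$. It confirms that the asymptotic variance found by \citet{cheikhi2023} is the limit of the rescaled MSE.

\begin{corollary}\label{cor:adv}
For $s,s'\in\cS$,
\[
\Lambda(s,s'):=\lim_{n\to\infty} n\,\E\big[(\hat{\mathbb A}_{\rm TD}(s,s')-\mathbb A(s,s'))^2\big]=\sum_x\frac{(G(s,x)-G(s',x))^2}{\nu(x)}\,\sigma^2(x).
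\]
\end{corollary}

\paragraph{Crossing under an arbitrary coupling is not enough.} The \emph{crossing time} $H(s,s')$ of \citet{cheikhi2023} is the expectation of the first $t$ at which $\{S_0,\dots,S_t\}$ meets $\{S'_1,\dots,S'_t\}$, minimized over all couplings of trajectories started at $s$ and $s'$. With $\sigma^2_{\max}=\max_x\sigma^2(x)$, their Theorem 8.4 asserts that
\begin{equation}\label{eq:claimed}
\Lambda(s,s')\le \frac{2\sigma^2_{\max}}{\min(p_s,p_{s'})}\,H(s,s').
\end{equation}

\begin{proposition}\label{prop:counter}
For every $L\ge1$ there is a Markov reward process with states $s,s'$ such that $\sigma^2_{\max}=1$, $p_s=p_{s'}=1/2$, $H(s,s')\le2$ and $\Lambda(s,s')\ge 2L/9$. Hence \eqref{eq:claimed} fails for $L\ge37$.
\end{proposition}

The proof of \eqref{eq:claimed} splices one trajectory onto the other where they cross, and treats the result as a sample of the chain. For general couplings this is a known pitfall \citep{rosenthal1997,hirscher2018}.

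\paragraph{Crossing at stopping times is enough.} Their argument does go through when each trajectory reaches the crossing point at a stopping time.

\begin{proposition}\label{prop:repair}
Let $\alpha\le T$ and $\beta\le T'$ be stopping times, possibly randomized, for trajectories started at $s$ and $s'$. If $S_\alpha$ and $S'_\beta$ have the same law, then
\[
\Lambda(s,s')\le\frac{\sigma^2_{\max}}{\min(p_s,p_{s'})}\,\big(\E[\alpha]+\E[\beta]\big).
\]
\end{proposition}

The two times may differ. Their qualitative conclusion therefore stands: TD can truncate the horizon even if the trajectories never occupy a nonterminal state simultaneously.

\section{Open questions}

The level set argument relies on the tabular representation, in which the indicator of any set of states is an admissible weight. With linear function approximation, only weights in the span of the features are available. Which feature classes allow a similar bound on every dataset? Separately, the example behind Proposition~\ref{prop:counter} uses dependent trajectories. We do not know whether \eqref{eq:claimed} holds, up to a universal constant, when the crossing time is computed for independent ones.

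\appendix

\section{Proofs}

Fix $s$. Write $c(x)=C(s,x)$ and $I_t=\one(s\in\{S_0,\dots,S_t\})$. Since $N(s\to x)=\sum_t I_t\one(S_t=x)$, the definition of $c$ says that, for every $g:\cS\to\mathbb R$,
\begin{equation}\label{eq:swap}
\E\sum_t I_t\,g(S_t)=\sum_x\nu(x)c(x)g(x)=\E\sum_t c(S_t)\,g(S_t).
\end{equation}
If $w_t\in[0,1]$ is a function of $S_0,\dots,S_t$, the variables $\one(t<T)w_t\delta_t$ are martingale differences with summable variances. Hence
\begin{equation}\label{eq:orth}
\E\sum_t w_t\delta_t=0,\qquad \E\Big(\sum_t w_t\delta_t\Big)^2=\E\sum_t w_t^2\,\sigma^2(S_t).
\end{equation}
We use three sums of this form:
\[
X=\sum_t I_t\,\delta_t,\qquad Y=\sum_t c(S_t)\,\delta_t,\qquad M_y=\sum_t\one(S_t=y)\,\delta_t .
\]

\subsection{Linear expansions}\label{app:exp}

Let $e_{\rm MC}=\VMC-V$ and $e=\VTD-V$. Write $O_2(1)$ for a random variable whose second moment is bounded in $n$.

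\begin{proposition}\label{prop:exp}
$np_s\,e_{\rm MC}(s)=\tot X+O_2(1)$ and $np_s\,e(s)=\tot Y+O_2(1)$.
\end{proposition}

\subsection{Proof of Proposition \ref{prop:exp}}

\paragraph{Leading terms.} If $s\in\tau$, then $X$ telescopes to the reward collected after the first visit to $s$, minus $V(s)$. Otherwise $X=0$. Thus $K_s\,e_{\rm MC}(s)=\tot X$, that is,
\begin{equation}\label{eq:mc}
np_s\,e_{\rm MC}(s)=\tot X-\tot{\one(s\in\tau)-p_s}\,e_{\rm MC}(s).
\end{equation}

For TD, multiply \eqref{eq:bellman} by $h(x)$ and sum over $x$. For any $h:\cS\to\mathbb R$, even one chosen after seeing the data, this gives
\begin{equation}\label{eq:test}
\Tot{\sum_t h(S_t)\big(e(S_t)-e(S_{t+1})\big)}=\Tot{\sum_t h(S_t)\,\delta_t}.
\end{equation}
With $h=c$ it reads $\sum_x\tot{D_x}\,e(x)=\tot Y$, where
\[
D_x=\sum_t c(S_t)\big(\one(S_t=x)-\one(S_{t+1}=x)\big).
\]
By the Markov property and \eqref{eq:swap} with $g(y)=\one(y=x)-P(x\mid y)$, replacing $c(S_t)$ by $I_t$ leaves the mean of this sum unchanged. After the replacement, the sum telescopes to $\one(s\in\tau)\one(x=s)$. So $\E D_x=p_s\one(x=s)$, and
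\begin{equation}\label{eq:td}
np_s\,e(s)=\tot Y-\sum_x\tot{D_x-\E D_x}\,e(x).
\end{equation}

\paragraph{Remainders.} We must show that the terms subtracted in \eqref{eq:mc} and \eqref{eq:td} are $O_2(1)$. This takes two lemmas, proved below.

\begin{lemma}\label{lem:level}
On every dataset and for every $x\in\cS$, $\;K_x\,|e(x)|\le m\sum_y|\tot{M_y}|$.
\end{lemma}

\begin{lemma}\label{lem:moment}
Let $A$ and $B$ be mean-zero functions of a trajectory, with $A$, $B$ and $AB$ square integrable. Then for every $x\in\cS$, $\;\tot A\tot B/\max(K_x,1)=O_2(1)$.
\end{lemma}

Each subtracted term is $\tot A$ times an error at some state $x$, where $\E A=0$ and $|A|\le T+1$. On the event $K_x=0$, the term is at most $n|V(x)|$ in absolute value, because $D_x$ vanishes on trajectories that miss $x$. This event has probability $(1-p_x)^n$, so its contribution to the second moment tends to zero.

On $K_x\ge1$, the MC term equals $\tot A\tot X/K_s$, and Lemma~\ref{lem:level} bounds the TD term by $m\sum_y|\tot A\tot{M_y}|/K_x$. Let $B$ be $X$ or $M_y$. Then $B^2\le T\sum_t\delta_t^2$, whose conditional mean given the states is at most a constant times $T^2$. Since $\E T^4<\infty$, the variables $A$, $B$ and $AB$ are square integrable, and Lemma~\ref{lem:moment} completes the proof. \qed

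\subsubsection{Proof of Lemma \ref{lem:level}}

Suppose $e(x)>0$; for $e(x)<0$, negate both sides of \eqref{eq:test}. The function $e$ takes at most $m+1$ values, among them $e(\emptyset)=0$. So it has two consecutive values $0\le a<b\le e(x)$ with $b-a\ge e(x)/m$. The set $U=\{y:e(y)\ge b\}$ contains $x$ but not $\emptyset$, and $e\le a$ outside $U$.

Take $h=\one_U$ in \eqref{eq:test}. On the left, a stay in $U$ that begins at time $j$ and ends with an exit at time $k$ telescopes to $e(S_j)-e(S_k)\ge b-a$. Every trajectory that visits $x$ has at least one such stay. Therefore $K_x\,e(x)/m\le\sum_{y\in U}\tot{M_y}$. \qed

\subsubsection{Proof of Lemma \ref{lem:moment}}

Write $A_i=A(\tau_i)$, $B_i=B(\tau_i)$ and $\kappa=\max(\E[A^2B^2],\,\E A^2\,\E B^2)$, so that $\E[A_i^2B_j^2]\le\kappa$ for all $i,j$. In
\[
\E\big[\tot A^2\tot B^2\big]=\sum_{i,j,k,l}\E[A_iB_jA_kB_l],
\]
each term is at most $\kappa$ by Cauchy--Schwarz, and it vanishes if some index occurs only once. At most $3n^2$ terms remain. So the event $K_x\ge np_x/2$ contributes at most $12\kappa/p_x^2$ to the second moment in question.

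On the event $K_x<np_x/2$, drop the denominator and use $\tot A^2\tot B^2\le n^2\sum_{i,j}A_i^2B_j^2$. For each $i,j$, this event implies that fewer than $np_x/2$ of the trajectories other than $\tau_i,\tau_j$ visit $x$, a condition independent of $A_iB_j$. The contribution is therefore at most
\[
\kappa\,n^4\,\PP\big[\mathrm{Bin}(n-2,p_x)<np_x/2\big].
\]
This tends to zero by the bound $\PP[\mathrm{Bin}(k,q)\le kq-r]\le \exp(-2r^2/k)$, valid for $r\ge0$ \citep{hoeffding1963}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

By \eqref{eq:orth}, \eqref{eq:swap} and $I_t^2=I_t$, the variables $X$ and $Y$ have mean zero and
\[
\E X^2=\sum_x\nu(x)\,c(x)\,\sigma^2(x),\qquad \E Y^2=\sum_x\nu(x)\,c(x)^2\,\sigma^2(x).
\]
The strong Markov property at the first visit to $s$ gives
\begin{equation}\label{eq:green}
\nu(x)\,c(x)=\E[N(s\to x)]=p_s\,G(s,x).
\end{equation}
Hence $\E X^2>0$ and $\mu_s(x)=\nu(x)c(x)\sigma^2(x)/\E X^2$, so that $\E Y^2/\E X^2=C(s)$. By Proposition~\ref{prop:exp} and the triangle inequality in $L^2$,
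\[
\frac{\E[e(s)^2]}{\E[e_{\rm MC}(s)^2]}=\left(\frac{\sqrt{n\,\E Y^2}+O(1)}{\sqrt{n\,\E X^2}+O(1)}\right)^2=C(s)+O(n^{-1/2}).
\]
This proves the theorem. \qed

\subsection{Proofs for advantage estimation}

\begin{proof}[Proof of Corollary \ref{cor:adv}]
Let $w(x)=(G(s,x)-G(s',x))/\nu(x)$. Proposition~\ref{prop:exp} and \eqref{eq:green}, applied at $s$ and at $s'$, give
\[
n\big(e(s)-e(s')\big)=\Tot{\sum_t w(S_t)\,\delta_t}+O_2(1).
\]
Identity \eqref{eq:orth} holds for any bounded weights, so the leading term has second moment $n\sum_x\nu(x)w(x)^2\sigma^2(x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Take states $s,s',u,u',z_1,\dots,z_L$, with $d$ uniform on $\{s,s'\}$. The moves $s\to u$, $s'\to u'$ and $z_1\to\dots\to z_L\to\emptyset$ are deterministic. From $u$ the chain goes to $u'$ or $z_1$, and from $u'$ to $u$ or $\emptyset$, with probability $1/2$ each. Rewards are independent fair signs, so $V=0$ and $\sigma^2=1$ on $\cS$.

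Couple the trajectories from $s$ and $s'$ by letting $(S_2,S_2')$ be $(u',\emptyset)$ or $(z_1,u)$ with equal probability, and continuing independently. Both marginals are correct. In the first case $S_2=S'_1$, and in the second $S'_2=S_1$. So $H(s,s')\le2$, and the right side of \eqref{eq:claimed} is at most $8$.

The probabilities $q,q'$ of reaching $z_1$ from $u,u'$ satisfy $q=(1+q')/2$ and $q'=q/2$. Thus $G(s,z_j)=2/3$, $G(s',z_j)=1/3$ and $\nu(z_j)=1/2$. Each $z_j$ contributes $2/9$ to the sum in Corollary~\ref{cor:adv}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:repair}]
We follow \citet{cheikhi2023}, with the strong Markov property in place of splicing. Setting $G(\emptyset,x)=0$, we have
\[
G(s,x)=\E\sum_{t<\alpha}\one(S_t=x)+\E\,G(S_\alpha,x),
\]
and likewise for $s'$ and $\beta$. The last terms of the two identities agree, so $\sum_x|G(s,x)-G(s',x)|\le\E\alpha+\E\beta$. By \eqref{eq:green}, both $G(s,x)/\nu(x)$ and $G(s',x)/\nu(x)$ lie in $[0,1/\min(p_s,p_{s'})]$, and hence so does their absolute difference. Insert these two bounds in Corollary~\ref{cor:adv}.
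\end{proof}

\end{document}
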